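\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\si}{s_{in}}
\newcommand{\yl}{\underline y}
\newcommand{\yu}{\overline y}
\newcommand{\T}{\mathcal T}

\begin{document}
\title{Quantized Control of a Bioreactor: an Exact and Delay-Independent Stabilization Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global stabilization of a two-variable bioreactor model whose growth output is read through finitely many, possibly overlapping, regions. Each region has its own dilution rate, the rates increase with the reading, and the set-point belongs to the last region only. Mairet and Gouz\'e gave sufficient conditions for Haldane kinetics and instantaneous readings. We give a necessary and sufficient condition, valid for every locally Lipschitz growth rate that is positive exactly when substrate is present. The same condition ensures global stabilization under arbitrary sampling and arbitrary, even unbounded, delays, provided that each reading is eventually discarded. For Haldane kinetics, we find in closed form the smallest number of dilution rates with which a memoryless law can succeed. Finally, sufficiency extends to mixtures of species whose growth rates have convex reciprocals, with one further assumption if the readings are delayed.
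\end{abstract}

\section{Introduction}

A feedback law is usually designed as if its input were a real number, known at every instant. The operator of a bioprocess seldom has this much information. A gas flow may be reported on a scale with a few levels, the report may be made at irregular times, and it may be old when it is acted upon. It is then natural to ask how coarse and how late the information can be before stabilization is lost.

We address this question for a continuous reactor controlled by its dilution rate, the output being the biomass growth. The main example is an anaerobic digester with substrate inhibition. At a productive dilution rate, the working point and the washout are both locally stable, and feedback is needed to make the working point globally attractive. With a real-valued output, a dilution rate proportional to the output achieves this for very general kinetics \cite{MBS}. For recent results with mortality, see \cite{KLKC}.

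The quantized problem was posed by Mairet and Gouz\'e \cite{MG}, whose framework we adopt. They attach one dilution rate to each region of measurement. For Haldane kinetics and instantaneous readings, they give inequalities under which the output increases until the last region is reached, and they deduce global stabilization \cite[Prop.~2]{MG}. They also show that these inequalities can be met with sufficiently many regions. This is the closest earlier work, and we know of no later improvement of it.

Delays have been studied for real-valued measurements. Sampled and delayed substrate measurements are treated in \cite{MHM}, under bounds on the delay and on the sampling interval. In \cite{MM}, a two-species model is stabilized for an arbitrarily large constant delay, by a feedback that depends on a bound for this delay. Predictors compensate long delays by using the model \cite{KK}. Arbitrarily sparse sampling is allowed in \cite{KMK}, for an age-structured model without substrate dynamics.

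In this paper we keep the control law of \cite{MG}, with increasing rates and a set-point that belongs to the last region only. Our main result (Proposition~\ref{prop-main}) strengthens theirs in three ways.
\begin{itemize}
\item The condition for global stabilization is necessary as well as sufficient.
\item The growth rate is any locally Lipschitz function that is positive exactly when substrate is present. It may have several peaks and may depend on the biomass.
\item A law that works with instantaneous readings works, unchanged, with any sampling and any delays, provided that each reading is eventually discarded. The control becomes constant in finite time.
\end{itemize}
The proof does not rely on monotonicity of the output. We show instead that the biomass makes irreversible progress whenever a reading is extremal among those still in use. Looking at extrema over the delay window is in the spirit of Razumikhin's method \cite{HVL}. Here it requires no smallness condition.

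Two further results complete the picture. For several species whose growth rates have convex reciprocals, it is enough to check the condition on each pure culture, with one more assumption in the presence of delays (Proposition~\ref{prop-mix}). For Haldane kinetics $\mu$ in the bistable range, with feed concentration $\si$ and substrate set-point $s^*$ on the stable branch, the smallest number of rates of a stabilizing memoryless law is exactly
$$
1+\left\lfloor \int_0^{s^*}\frac{\mu(s)}{s}\,ds\Big/\int_{\si}^{\infty}\frac{\mu(s)}{s}\,ds\right\rfloor
$$
(Proposition~\ref{prop-min}). This is a counterpart of the coarsest quantizer problem solved for linear systems in \cite{EM}.

Section~\ref{sec-frame} sets out the model, the measurements and the delayed control. Section~\ref{sec-line} derives the condition from the dynamics on an invariant line. Section~\ref{sec-control} proves that it is sufficient. Section~\ref{sec-impl} deals with the choice and the number of regions, and returns to the example of \cite{MG}.

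\section{Framework}\label{sec-frame}
\subsection{The model}

The substrate $s$ and the biomass $x$ obey
\begin{equation}\label{eq-sys}
\left\{\begin{array}{l}
\dot s=u(t)(\si-s)-k\mu(\xi)x,\\
\dot x=(\mu(\xi)-u(t))x,
\end{array}\right.
\end{equation}
where $\xi=(s,x)$, $u$ is the dilution rate, and $\si,k>0$. Our only general assumption on the growth rate is:
\begin{itemize}
\item[(H)] $\mu$ is locally Lipschitz on $\mathbb R_+^2\setminus\{0\}$, zero for $s=0$, and positive for $s>0$.
\end{itemize}
It covers the Monod and Contois laws, and the Haldane law
\begin{equation}\label{eq-hal}
\mu(s)=\frac{\bar\mu s}{Q(s)},\qquad Q(s)=k_S+s+\frac{s^2}{k_I},
\end{equation}
which peaks at $\bar s=\sqrt{k_Sk_I}$. Initial conditions always have positive components. Relations involving $u$ or time derivatives hold almost everywhere. We put $z=s+kx$.

\begin{lem}\label{lem-bound}
Let $u$ be measurable, with $0<D_1\le u\le D_n$. The solution of \eqref{eq-sys} is global and bounded, $s$ is bounded away from zero, $|z-\si|$ is nonincreasing, and
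$$
|z(t)-\si|\le |z(0)-\si|e^{-D_1t},\qquad x(t)\ge x(0)e^{-D_nt}.
$$
\end{lem}
\begin{proof}
We have $\dot z=u(\si-z)$ and $\dot x\ge -D_nx$. In particular $z$ stays between $z(0)$ and $\si$. On the corresponding compact part of $\mathbb R_+^2\setminus\{0\}$, (H) gives $k\mu x\le Cs$ for some $C$. Hence $\dot s\ge D_1(\si-s)-Cs>0$ when $s$ is small.
\end{proof}

\subsection{Quantized measurements}

The output is $y(\xi)=\alpha\mu(\xi)x$, with $\alpha>0$. The sensor has $n\ge2$ ranges, $I_i=[\yl_i,\yu_i]$ for $i<n$ and $I_n=[\yl_n,\infty)$, where
$$
0=\yl_1<\dots<\yl_n,\qquad \yu_1<\dots<\yu_{n-1},\qquad \yl_{i+1}\le\yu_i .
$$
A reading is any index $i$ such that $\xi$ lies in the region $Y_i=\{\xi: y(\xi)\in I_i\}$. This includes the perfect and the uncertain measurements of \cite{MG}, and more than two ranges may overlap. The only possible reading is $n$ on the open set
$$
\tilde Y_n=\{\xi: y(\xi)>\yu_{n-1}\}.
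$$

\subsection{Quantized control with sampling and delays}

Reading $i$ calls for the rate $D_i$, where $0<D_1<\dots<D_n$. Let $D^-(\xi)$ and $D^+(\xi)$ be the smallest and the largest $D_i$ such that $\xi\in Y_i$.

A \emph{delay function} is a nondecreasing map $\theta:[0,\infty)\to\mathbb R$ with $\theta(t)\le t$ and $\theta(t)\to\infty$. Readings taken before $\theta(t)$ are no longer used at time $t$. A \emph{$\theta$-solution} is a solution of \eqref{eq-sys} whose control is measurable, takes values in $[D_1,D_n]$, and satisfies
\begin{equation}\label{eq-u}
\min_{r\in[\theta(t),t]}D^-(\xi(r))\le u(t)\le \max_{r\in[\theta(t),t]}D^+(\xi(r))
\end{equation}
whenever $\theta(t)\ge0$. While $\theta(t)<0$, the control is arbitrary in $[D_1,D_n]$.

Control law \eqref{eq-u} covers sample-and-hold, time-varying delays, lost or reordered readings, and averages of recent commands. The case $\theta(t)=t-\tau$ contains all schemes in which no reading older than $\tau$ is used. In general $t-\theta(t)$ may be unbounded.

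For $\theta(t)=t$ we speak of \emph{instantaneous solutions}. They are the solutions of the differential inclusion used in \cite{MG}. Its right-hand side is upper semicontinuous with nonempty compact convex values, so solutions exist from every initial condition \cite[\S7]{Fil}. They are global by Lemma~\ref{lem-bound}, and they are $\theta$-solutions for every $\theta$.

\section{Model analysis on the invariant line}\label{sec-line}

The line $z=\si$ is invariant for every control. For $s\in[0,\si]$, let
\begin{gather*}
\ell(s)=\Big(s,\frac{\si-s}{k}\Big),\qquad m(s)=\mu(\ell(s)),\\
\phi(s)=y(\ell(s))=\frac{\alpha}{k}\,m(s)(\si-s).
\end{gather*}
On this line, System \eqref{eq-sys} reduces to
\begin{equation}\label{eq-line}
\dot s=(u-m(s))(\si-s).
\end{equation}
Fix a set-point $\xi^*=(s^*,x^*)=\ell(s^*)$ with $0<s^*<\si$, and put $D^*=m(s^*)$ and $y^*=\phi(s^*)$. Our condition is
\begin{equation}\label{eq-C}
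\begin{gathered}
(s-s^*)\,(m(s)-D_i)>0\quad\text{for all $i$ and all}\\
s\in(0,\si)\setminus\{s^*\}\ \text{ such that }\ \phi(s)\in I_i .
\end{gathered}\tag{C}
\end{equation}
It involves only the curve of steady states. We prove its necessity for a wider class of laws, which will be needed in Section~\ref{sec-min}. A \emph{memoryless law} is any finite family of closed sets $I_i$ covering $[0,\infty)$, with positive rates $D_i$ in any order. Its instantaneous solutions are defined by $D^-(\xi)\le u\le D^+(\xi)$, and they exist for the same reason as above.

\begin{lem}\label{lem-nec}
If all instantaneous solutions of a memoryless law converge to $\xi^*$, then \eqref{eq-C} holds and $D^-(\xi^*)\le D^*\le D^+(\xi^*)$.
\end{lem}
\begin{proof}
Consider the disjoint subsets of $(0,\si)$
$$
P_+=\{m>D^+\circ\ell\},\qquad P_-=\{m<D^-\circ\ell\}.
$$
They are open because the regions are closed. If $s$ belongs to neither, then $\ell(s)$ is a constant solution, with $u=m(s)$, so $s=s^*$. By connectedness, each of $(0,s^*)$ and $(s^*,\si)$ lies in one of the two sets. By \eqref{eq-line}, $s$ decreases in $P_+$ and increases in $P_-$. Convergence therefore forces $(0,s^*)\subset P_-$ and $(s^*,\si)\subset P_+$, which is \eqref{eq-C}. Finally, $s^*$ is in the closure of both sets, so it belongs to neither.
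\end{proof}

The next lemma expresses a consequence of \eqref{eq-C} in terms of output values. Put
$$
\sigma_i(y)=\si-\frac{ky}{\alpha D_i}.
$$

\begin{lem}\label{lem-sigma}
Assume \eqref{eq-C}. If $y\in I_i\cap(0,y^*)$, then $\sigma_i(y)\in(0,\si)$ and $m(\sigma_i(y))>D_i$.
\end{lem}
\begin{proof}
Let $(p,q)$ be the component of $\{\phi>y\}$ containing $s^*$. Since $\phi(0)=\phi(\si)=0$, we have $0<p<q<\si$ and $\phi(p)=\phi(q)=y$. Condition \eqref{eq-C} gives $m(p)<D_i<m(q)$. With $\sigma=\sigma_i(y)$,
$$
m(p)(\si-p)=D_i(\si-\sigma)=m(q)(\si-q),
$$
so these inequalities mean $p<\sigma<q$. Hence $\phi(\sigma)>y$, that is, $m(\sigma)>D_i$.
\end{proof}

\section{Control with quantized and delayed measurements}\label{sec-control}
\subsection{Control design}

As in \cite{MG}, the set-point is an equilibrium for the last rate, and it belongs to the last region only:
\begin{equation}\label{eq-set}
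D_n=D^*,\qquad y^*>\yu_{n-1}.
\end{equation}
In Lemmas \ref{lem-margin}--\ref{lem-trans} we assume (H), \eqref{eq-set} and \eqref{eq-C}. We shall show that a solution cannot remain near the washout, that it is trapped once it has stayed near $\xi^*$ for a whole window, and that in between it advances by steps of a fixed size.

We first extend \eqref{eq-C} to a tube around the invariant line,
$$
\T=\{\xi\in\mathbb R_+^2:|z-\si|\le\varepsilon\}.
$$

\begin{lem}\label{lem-margin}
For every small enough $\eta\in(0,x^*/2)$, there are $\varepsilon,\delta\in(0,\eta/2]$ and $\gamma>0$ such that, for all $\xi=(s,x)$ and $\xi'=(s',x')$ in $\T$:
\begin{itemize}
\item[(a)] if $x\le\eta$, then $D^+(\xi)=D_1$; if $|x-x^*|\le\eta$, then $\xi\in\tilde Y_n$;
\item[(b)] if $\eta\le x'\le x^*-\eta$ and $|x-x'|\le\delta$, then $\mu(\xi)\ge D^+(\xi')+\gamma$;
\item[(c)] if $x'\ge x^*+\eta$ and $|x-x'|\le\delta$, then $\mu(\xi)\le D^-(\xi')-\gamma$;
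\item[(d)] if $D_1<m(\si)$ and $x\le\eta$, then $\mu(\xi)\ge D_1+\gamma$.
\end{itemize}
\end{lem}
\begin{proof}
The compactness argument is given in the Appendix.
\end{proof}

We fix such constants, which do not depend on $\theta$, and put
$$
B=\{\xi\in\T:|x-x^*|\le\eta\}\subset\tilde Y_n,\qquad c=\gamma\eta/2 .
$$
We also fix a delay function $\theta$ and a $\theta$-solution. By Lemma~\ref{lem-bound}, the solution enters $\T$ at some first time $t_0$ and stays there.

For each $a\ge0$, choose a time $a^{[1]}$ with $\theta(a^{[1]})\ge a$. Let $a^{[j]}$ be the $j$-th iterate of this operation, with $a^{[0]}=a$. Thus
\begin{equation}\label{eq-iter}
t\ge a^{[j]}\ \Longrightarrow\ \theta(t)\ge a^{[j-1]}.
\end{equation}
If $\theta(t)=t-\tau$, we take $a^{[j]}=a+j\tau$. We write $\log^+=\max\{\log,0\}$.

\subsection{Dynamics in the first and in the last region}

\begin{lem}\label{lem-first}
For every $a\ge t_0$ there is $b\ge a$ with $x(b)\ge\eta$. If $D_1<m(\si)$, one can take
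$$
b\le a^{[1]}+\gamma^{-1}\log^+\big(\eta/x(a^{[1]})\big).
$$
\end{lem}
\begin{proof}
If $x<\eta$ on $[a,t]$, with $t\ge a^{[1]}$, then $u=D_1$ on $[a^{[1]},t]$ by (a) and \eqref{eq-u}. When $D_1<m(\si)$, (d) gives $\dot x\ge\gamma x$ on this interval, and the result follows.

In the general case, suppose that $x<\eta$ on $[a,\infty)$. The point $\ell(\si-kx)$ has biomass $x$, so it lies in $Y_1$. By \eqref{eq-C}, the continuous function $g(x)=m(\si-kx)-D_1$ is therefore positive on $(0,\eta]$. If $L$ is a Lipschitz constant of $\mu$ on $\T$, then
$$
\frac{d}{dt}\log x\ge g(x)-L|z-\si|\qquad (t\ge a^{[1]}).
$$
The last term is integrable by Lemma~\ref{lem-bound}, so $x$ is bounded away from zero. Then $g(x)$ is bounded away from zero as well, and $\log x\to\infty$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem-last}
\begin{itemize}
\item[(i)] If $a\ge t_0$ and $x(a)\ge x^*-\eta$, then $x\ge x^*-\eta$ on $[a,\infty)$.
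\item[(ii)] If $\theta(a)\ge0$ and $\xi\in B$ on $[\theta(a),a]$, then $\xi\in B$ and $u=D_n$ on $[a,\infty)$.
\end{itemize}
\end{lem}
\begin{proof}
Apply (b) with $\xi'=\ell(s^*+k\eta)\in B$. Whenever $x$ is within $\delta$ of $x^*-\eta$, we get $\mu(\xi)\ge D_n+\gamma$, hence $\dot x>0$ for any $u\le D_n$. This proves (i).

For (ii), suppose that $b=\sup\{t\ge a:\xi\in B\text{ on }[a,t]\}$ is finite. By (i) and the invariance of $\T$, we have $x(b)=x^*+\eta$. Since $\tilde Y_n$ is open, there is $h>0$ such that $\xi\in\tilde Y_n$ on $[\theta(a),b+h]$ and $|x-x(b)|\le\delta$ on $[b,b+h]$. On the latter interval $u=D_n$, and (c) with $\xi'=\xi(b)$ gives $\dot x<0$. This contradicts the definition of $b$. So $\xi$ stays in $B$, and $u=D_n$ by \eqref{eq-u}.
\end{proof}

\subsection{Transitions between regions}

Let $J\subset[t_0,\infty)$ be a time interval of one of the following two types. For each type we define two functions $v,\rho$ on $J$ and a set of \emph{active} times.
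\begin{itemize}
\item \emph{Lower type:} $x\le x^*-\eta$ on $J$. We put $v=x$ and $\rho=D^+(\xi)$. A time is active if $x\ge\eta$.
\item \emph{Upper type:} $x\ge x^*-\eta$ on $J$. We put $v=-x$ and $\rho=-D^-(\xi)$. A time is active if $x\ge x^*+\eta$.
\end{itemize}
In both cases $\rho$ takes at most $n$ values. Moreover,
\begin{equation}\label{eq-active}
r,r'\in J,\quad \rho(r')>\rho(r)\quad\Longrightarrow\quad r'\text{ is active}.
\end{equation}
Indeed, at time $r'$ we have $D^+>D_1$ for the lower type and $D^-<D_n$ for the upper type, and (a) applies.

The following lemma is the key step. It gives a gain in $v$ that is not lost later in $J$, whatever the subsequent readings and delays.

\begin{lem}\label{lem-trans}
Let $a,b\in J$, with $b$ active and $b\ge a^{[n]}$. There is an active time $r\in[a,b]$ such that
$$
v(t)\ge v(r)+\min\{c(t-r),\delta\}\quad\text{for all }t\in J,\ t\ge r.
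$$
\end{lem}
\begin{proof}
Start from $r=b$. As long as some $r'\in[\theta(r),r]$ satisfies $\rho(r')>\rho(r)$, replace $r$ by $r'$. There are at most $n-1$ replacements. By \eqref{eq-iter}, all the windows involved lie in $[a,b]$. By \eqref{eq-active}, we end with an active time $r$ such that
\begin{equation}\label{eq-record}
\theta(r)\ge a,\qquad \rho\le\rho(r)\ \text{ on }[\theta(r),r].
\end{equation}

Fix $t\in J$ with $t\ge r$. Let $q$ maximize $\rho$ on $[r,t]$, with $q=r$ if $r$ is a maximizer. Then $q$ is active, by \eqref{eq-active}. By \eqref{eq-record}, $\rho\le\rho(q)$ on $[\theta(r),t]$, and this interval contains the window of every time in $[r,t]$. Hence, on $[r,t]$, we have $u\le D^+(\xi(q))$ for the lower type and $u\ge D^-(\xi(q))$ for the upper type.

Now apply (b) or (c), respectively, with $\xi'=\xi(q)$. Since $x\ge\eta/2$ when $|x-x(q)|\le\delta$, we obtain
$$
\dot v\ge c\quad\text{on }[r,t],\text{ wherever }|v-v(q)|\le\delta .
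$$
So $v$ can move through this band only upwards, at speed at least $c$. Following $v$ forwards and backwards from time $q$ gives
\begin{align*}
v(t)-v(q)&\ge\min\{c(t-q),\delta\},\\
v(q)-v(r)&\ge\min\{c(q-r),\delta\}.
\end{align*}
The sum of the right-hand sides is at least $\min\{c(t-r),\delta\}$.
\end{proof}

\subsection{Global dynamics}

The preceding lemmas combine to give our main result.

\begin{prop}\label{prop-main}
Consider System \eqref{eq-sys} under (H), with rates $0<D_1<\dots<D_n$ and a set-point satisfying \eqref{eq-set}. The following are equivalent.
\begin{itemize}
\item[(i)] Every instantaneous solution converges to $\xi^*$.
\item[(ii)] Condition \eqref{eq-C} holds.
\item[(iii)] For every delay function $\theta$, every $\theta$-solution converges to $\xi^*$ and satisfies $u=D_n$ after a finite time $T$.
\end{itemize}
In this case $\xi^*$ is stable, uniformly in $\theta$: it has arbitrarily small neighborhoods, independent of $\theta$, which no $\theta$-solution leaves after spending a window $[\theta(a),a]\subset[0,\infty)$ in them.

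If in addition $D_1<\mu(\si,0)$, there is a constant $C$, depending only on the model and the law, such that for $\theta(t)=t-\tau$ with any $\tau\ge0$ one can take
\begin{equation}\label{eq-time}
T\le C\big(1+\tau+\log(1+s(0))+|\log x(0)|\big).
\end{equation}
\end{prop}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem-nec}. Assume (ii). Choose an integer $K$ with $K\delta>\max_{\T}x$, and put $F(a)=a^{[n+1]}+\delta/c$. Let $t_1\in[t_0,\infty]$ be the first time $t\ge t_0$ at which $x\ge x^*-\eta$.

\emph{Step 1: $t_1$ is finite.} Lemma~\ref{lem-first} gives $a_0\ge t_0^{[n]}$ with $x(a_0)\ge\eta$. Put $a_{j+1}=F(a_j)$, and suppose that $t_1>a_K$. The interval $J=[t_0,t_1)$ is of the lower type. Lemma~\ref{lem-trans} with $a=t_0$ and $b=a_0$ shows that every time in $[a_0,t_1)$ is active. We may thus apply it with $a=a_j$ and $b=a_j^{[n]}$, which gives
$$
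\inf_{[a_{j+1},t_1)}x\ \ge\ \delta+\inf_{[a_j,t_1)}x\qquad(0\le j<K).
$$
This contradicts the choice of $K$. Hence $t_1\le a_K$.

\emph{Step 2: the solution is trapped in $B$.} By Lemma~\ref{lem-last}(i), $J=[t_1,\infty)$ is of the upper type. Put $b_0=t_1$ and $b_{j+1}=F(b_j)$. If the interval $[b_j^{[n]},b_j^{[n+1]}]$ contains an active time, Lemma~\ref{lem-trans} with $a=b_j$ gives
$$
\sup_{[b_{j+1},\infty)}x\ \le\ -\delta+\sup_{[b_j,\infty)}x .
$$
This cannot hold for all $j<K$. So one of these intervals, with $j<K$, contains no active time, and $\xi\in B$ on it. By Lemma~\ref{lem-last}(ii), $\xi\in B$ and $u=D_n$ from the time $T=b_K$ on.

\emph{Step 3: convergence and stability.} The set $B$ is a neighborhood of $\xi^*$ whose diameter tends to zero with $\eta$. Steps 1 and 2 hold for every small $\eta$, so $\xi(t)\to\xi^*$. Stability is Lemma~\ref{lem-last}(ii).

\emph{Step 4: the time bound.} Keep $\eta$ fixed. Lemma~\ref{lem-bound} gives $t_0\le D_1^{-1}\log^+(|z(0)-\si|/\varepsilon)$. With $t'=t_0+(n+1)\tau$, Lemmas \ref{lem-first} and~\ref{lem-bound} allow us to choose
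$$
a_0\le t'+\gamma^{-1}\big(D_nt'+\log^+(\eta/x(0))\big).
$$
Finally $T\le a_0+2K((n+1)\tau+\delta/c)$, which proves \eqref{eq-time}.
\end{proof}

After time $T$ the reactor runs at a constant dilution rate, so the delays play no part in the final approach to $\xi^*$. The proof also gives a robustness margin that does not shrink as the delays grow. Consider
\begin{equation}\label{eq-pert}
\left\{\begin{array}{l}
\dot s=u(\si+e_1(t)-s)-k\mu(\xi)x,\\
\dot x=(\mu(\xi)-u+e_2(t))x,
\end{array}\right.
\end{equation}
where $e_1$ is a variation of the feed and $e_2$ represents, for instance, mortality or biomass retention.

\begin{cor}\label{cor-rob}
Assume (H), \eqref{eq-set}, \eqref{eq-C} and $D_1<\mu(\si,0)$. For every neighborhood $V$ of $\xi^*$ there is $e_0>0$ with the following property. For all measurable $e_1,e_2$ bounded in absolute value by $e_0$, and every $\theta$, every $\theta$-solution of \eqref{eq-pert} satisfies $\xi\in V$ and $u=D_n$ after a finite time.
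\end{cor}
\begin{proof}
Choose $\eta$ so that $B\subset V$. For $e_0<\si$, positivity is preserved. Since $0\le kx\le z$,
$$
\frac{d}{dt}|z-\si|\le-(D_1-e_0)|z-\si|+e_0(D_n+\si).
$$
For small $e_0$, the tube $\T$ is therefore invariant and is reached in finite time. If $e_0\le\gamma/2$, then (b)--(d) hold for $\mu+e_2$ with $\gamma/2$ in place of $\gamma$. When $D_1<m(\si)$, Lemmas \ref{lem-first}--\ref{lem-trans} and Steps 1 and~2 use only these facts and (a).
\end{proof}

\subsection{Several species}

We now let $N$ species compete for the substrate, the output being proportional to the total uptake:
\begin{equation}\label{eq-mix}
\begin{gathered}
\dot s=u(\si-s)-ky/\alpha,\qquad \dot x_l=(\mu_l(s)-u)x_l,\\
y=\alpha\textstyle\sum_{l=1}^N\mu_l(s)x_l .
\end{gathered}
\end{equation}
Control law \eqref{eq-u} keeps its meaning, since $D^\pm$ depend only on $y$. Each $\mu_l$ is $C^1$ on $[0,\infty)$, vanishes at $0$ and is positive elsewhere. We put $\phi_l(s)=\frac\alpha k\mu_l(s)(\si-s)$.

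Here we return to the idea of \cite{MG} that the output increases. Inequality \eqref{eq-convex} below shows that their Lemma~3 follows from the convexity of $1/\mu$, a property of the Haldane and Monod laws. In this form it can be summed over the species.

\begin{prop}\label{prop-mix}
Suppose that each $1/\mu_l$ is convex on $(0,\infty)$. Suppose that the law satisfies \eqref{eq-set} and \eqref{eq-C} for each species taken alone, with substrate set-points $s_1^*\le\dots\le s_N^*$. Assume one of the following:
\begin{itemize}
\item[(M1)] $\theta(t)=t$;
\item[(M2)] $\theta$ is arbitrary, and there are $0<s^-<s^+<\si$ such that, for every $l$, $\mu_l>D_n$ on $[s^-,s^+]$, $\phi_l'\ge0$ on $(0,s^-]$, and $\phi_l'\le0$ on $[s^+,\si]$.
\end{itemize}
Then every $\theta$-solution of \eqref{eq-mix} satisfies $u=D_n$ after a finite time. Moreover $s\to s_1^*$, $k\sum_l x_l\to\si-s_1^*$, and $x_l\to0$ whenever $s_l^*>s_1^*$.
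\end{prop}

For Haldane species, (M2) holds as soon as every $\mu_l$ exceeds $D_n$ at the maximizer of every $\phi_j$.

\begin{proof}
As in Lemma~\ref{lem-bound}, $z=s+k\sum_lx_l$ tends to $\si$, and $s$ stays in a compact subset of $(0,\infty)$. Thus $\mu_l(s(t))\ge\mu_0>0$ for all $l$ and $t$. We have
\begin{equation}\label{eq-sdot}
\dot s=u(\si-z)+k\textstyle\sum_l(u-\mu_l(s))x_l
\end{equation}
and $\dot y=\alpha\sum_lx_lG_l(u)$, where
$$
G_l(u)=\mu_l'(s)\big[u(\si-s)-ky/\alpha\big]+\mu_l(s)(\mu_l(s)-u).
$$
The function $G_l$ is affine in $u$, with slope $k\phi_l'(s)/\alpha$. Put $f_l=1/\mu_l$. If $\sigma=\sigma_i(y)>0$, convexity gives
\begin{align}
G_l(D_i)&=\mu_l(s)^2\big[1-D_i\big(f_l(s)+f_l'(s)(\sigma-s)\big)\big]\notag\\
&\ge\mu_l(s)^2\big[1-D_i/\mu_l(\sigma)\big].\label{eq-convex}
\end{align}
Fix $y^\dagger$ with $\yu_{n-1}<y^\dagger<\min_l\phi_l(s_l^*)$. By Lemma~\ref{lem-sigma},
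$$
g_i(y)=\mu_0\,y\,\min_l\big[1-D_i/\mu_l(\sigma_i(y))\big]
$$
is defined, continuous and positive on an open interval $O_i\subset(0,\infty)$ containing $I_i\cap(0,y^\dagger]$. By \eqref{eq-convex},
\begin{equation}\label{eq-gi}
\alpha\textstyle\sum_lx_lG_l(D_i)\ge g_i(y)\qquad\text{when }y\in O_i.
\end{equation}

We claim that $y\ge y^\dagger$ for large $t$. Under (M1), $u$ is a convex combination of rates $D_i$ with $y\in I_i$. So $\dot y\ge\min\{g_i(y):y\in I_i\}$ when $y\le y^\dagger$. This bound is uniformly positive on compact subsets of $(0,y^\dagger]$, and the claim follows.

Under (M2), \eqref{eq-sdot} shows that, for large $t$, $\dot s$ is below a negative constant when $s\in[s^-,s^+]$. Hence either $s\le s^-$ for all large $t$, or $s\ge s^+$ for all large $t$. In the first case all $\phi_l'(s)$ are nonnegative. In the second they are eventually nonpositive, because $\limsup s\le\si$ and $\phi_l'(\si)<0$.

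Call an index $i$ recurrent if $y(t)\in I_i$ for arbitrarily large $t$. Let $i$ be the smallest recurrent index in the first case, and the largest in the second. Since $\theta(t)\to\infty$, we eventually have $u\ge D_i$ or $u\le D_i$, respectively. In both cases $G_l(u)\ge G_l(D_i)$, so \eqref{eq-gi} gives $\dot y\ge g_i(y)$ when $y\in O_i$. If $i<n$, then after a late visit to $I_i$ the output rises above $\yu_i$ and cannot return, which contradicts recurrence. So $i=n$, and after a late visit to $I_n$ the output reaches $[y^\dagger,\infty)$ and stays there. The claim is proved.

It follows that eventually $u=D_n$ and $\dot s\le D_n(\sigma_n(y^\dagger)-s)$. By Lemma~\ref{lem-sigma}, we can choose $\hat s\in(\sigma_n(y^\dagger),\si)$ with $\mu_l(\hat s)>D_n$ for all $l$. Then $s\le\hat s$ for large $t$. By \eqref{eq-C} and the convexity of $f_l$, the difference $\mu_l(s)-D_n$ has the sign of $s-s_l^*$ on $(0,\hat s]$.

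What remains is the classical competitive exclusion argument \cite{BW,RV}. The total biomass has a positive lower limit. Let $p$ be the largest index such that $x_p\not\to0$, and let $\nu>0$. By \eqref{eq-sdot}, for large $t$, $\dot s$ is above a positive constant when $s\le s_1^*-\nu$, and below a negative constant when $s_p^*+\nu\le s\le\hat s$. So all limit points of $s$ lie in $[s_1^*,s_p^*]$. If $s_p^*>s_1^*$, then $\mu_1>\mu_p$ on this interval. This gives $x_p/x_1\to0$, hence $x_p\to0$, a contradiction. Thus $s_p^*=s_1^*$, which proves the remaining assertions.
\end{proof}

\section{Implementation of the control law}\label{sec-impl}
\subsection{How to meet Condition \eqref{eq-C}}

We return to one species, and first determine which set-points can be stabilized. The construction rounds up the proportional law of \cite{MBS}.

\begin{prop}\label{prop-exist}
Assume (H). There are ranges and increasing rates satisfying \eqref{eq-set} and \eqref{eq-C} if and only if $m<D^*$ on $(0,s^*)$ and $m>D^*$ on some interval $(s^*,s^*+h)$.
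\end{prop}
\begin{proof}
Necessity follows from \eqref{eq-C}, since $D_i\le D^*$ for all $i$ and $\ell(s)\in Y_n$ for $s$ near $s^*$.

Conversely, we may assume $s^*+h<\si$. Choose $\hat y$ with $\frac\alpha kD^*(\si-s^*-h)<\hat y<y^*$. Put $D_n=D^*$ and
$$
\yu_i=\yl_{i+1}=\frac{i\,\hat y}{n-1},\qquad D_i=\frac{D^*\yu_i}{y^*}\qquad(i<n).
$$
If $s>s^*$ and $m(s)\le D^*$, then $s\ge s^*+h$ and $\phi(s)<\hat y$. So \eqref{eq-C} holds for $i=n$. If $i<n$ and $\phi(s)\in I_i$, then
$$
m(s)-D_i=m(s)\frac{s-s^*}{\si-s^*}-\frac{D^*}{y^*}\big(\yu_i-\phi(s)\big),
$$
and the subtracted term lies in $[0,D^*/(n-1)]$. The right-hand side is negative for $0<s<s^*$. On the compact set $\{s\in[s^*,\si]:\phi(s)\le\hat y\}$, which avoids $s^*$, the first term has a positive minimum independent of $n$. Hence \eqref{eq-C} holds for large $n$.
\end{proof}

For the rest of this section, $\mu$ is the Haldane law \eqref{eq-hal} with $\bar s<\si$, and we use the notation of \cite{MG}. For $0<D<\mu(\bar s)$, let $s_a(D)<s_b(D)$ be the roots of $\mu(s)=D$, and put
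$$
y_j(D)=\frac{\alpha D}{k}(\si-s_j(D)),\qquad j=a,b.
$$
For $0<y<\max\phi$, the equation $\phi(s)=y$ is quadratic. Its roots are $s_c(y)<s_d(y)$, and $\{\phi>y\}=(s_c(y),s_d(y))$. The set-point is the working point in the bistable range:
\begin{equation}\label{eq-bist}
\mu(\si)<D^*<\mu(\bar s),\qquad s^*=s_a(D^*).
\end{equation}
For $0<y<y^*$ we have $s_c(y)<s^*<s_d(y)$. So \eqref{eq-C} implies
\begin{equation}\label{eq-corr}
\mu(s_c(y))<D_i<\mu(s_d(y))\quad\text{for all }y\in I_i\cap(0,y^*).
\end{equation}
Under \eqref{eq-set}, the converse also holds. Indeed, outputs $\phi(s)\ge y^*$ concern only $i=n$. For them, $s<s^*$ gives $\mu(s)<D^*$, while $s>s^*$ and $\phi(s)\ge y^*$ give $\mu(s)>D^*$.

\begin{cor}\label{cor-hal}
For Haldane kinetics, under \eqref{eq-set} and \eqref{eq-bist}, statements (i)--(iii) of Proposition~\ref{prop-main} hold if and only if
\begin{gather*}
D_1\le\mu(\si),\qquad y_b(D_i)<\yl_i\quad(2\le i\le n),\\
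\yu_i<y_a(D_i)\quad(1\le i<n).
\end{gather*}
\end{cor}
\begin{proof}
Since $\{\phi>y\}$ is an interval, the steps in the proof of Lemma~\ref{lem-sigma} can be reversed. The inequalities in \eqref{eq-corr} are thus equivalent to $s_a(D_i)<\sigma_i(y)<s_b(D_i)$, that is, to $y_b(D_i)<y<y_a(D_i)$. Now let $y$ range over $I_i\cap(0,y^*)$. For $i=1$ the lower inequality becomes $y_b(D_1)\le0$, which means $D_1\le\mu(\si)$.
\end{proof}

Together with \eqref{eq-set}, these are the conditions of \cite{MG}, except that $D_1=\mu(\si)$ is now allowed. In particular, their designs tolerate arbitrary sampling and delays.

\subsection{The smallest number of regions}\label{sec-min}

The constraints \eqref{eq-corr} become translation invariant in the coordinate
$$
W(s)=\int_0^s\frac{\mu(r)}{r}\,dr\Big/\int_{\si}^\infty\frac{\mu(r)}{r}\,dr .
$$
This device is borrowed from the invariant-measure proof of Poncelet's theorem (see \cite{King}).

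\begin{lem}\label{lem-W}
For $0<y<\max\phi$ and $0<D<\mu(\bar s)$,
\begin{align*}
W(s_c(y))+W(s_d(y))&=W(\si),\\
W(s_a(D))+W(s_b(D))&=W(\si)+1.
\end{align*}
\end{lem}
\begin{proof}
The computation is given in the Appendix.
\end{proof}

\begin{prop}\label{prop-min}
For Haldane kinetics under \eqref{eq-bist}, let $n^*=1+\lfloor W(s^*)\rfloor$.
\begin{itemize}
\item[(i)] Every memoryless law whose instantaneous solutions all converge to $\xi^*$ uses at least $n^*$ distinct rates.
\item[(ii)] There is a law with $n^*$ ranges and increasing rates that satisfies \eqref{eq-set}, \eqref{eq-C} and $D_1<\mu(\si)$. Its ranges can be chosen with or without overlaps.
\end{itemize}
\end{prop}
\begin{proof}
Put $R=W(s^*)$, $\lambda(y)=W(s_c(y))$ and $\omega(D)=W(s_a(D))$. The functions $\lambda$ and $\omega$ are continuous and increasing, and $\omega(D^*)=R$. By Lemma~\ref{lem-W}, $\lambda$ maps $(0,y^*)$ onto $(0,\lambda^*)$, where $\lambda^*=\min\{R,W(\si)-R\}$. Since $s^*<s_b(D^*)<\si$, the same lemma gives $R>1$ and $2R<W(\si)+1$. Hence
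$$
0<R-1<\lambda^*\le R.
$$

Let $0<y<y^*$. The inequalities $\mu(s_c(y))<D<\mu(s_d(y))$ hold if and only if $D<\mu(\bar s)$ and
$$
s_c(y)<s_a(D)<s_d(y)<s_b(D).
$$
By Lemma~\ref{lem-W}, the two outer inequalities are equivalent to
\begin{equation}\label{eq-window}
\omega(D)-1<\lambda(y)<\omega(D).
\end{equation}
The middle one is automatic if $D\le D^*$, since then $s_a(D)\le s^*<s_d(y)$.

(i) By Lemma~\ref{lem-nec}, \eqref{eq-corr} holds and some rate is at least $D^*$. A rate used at an output with $\lambda(y)\in(0,R-1]$ satisfies \eqref{eq-window}, so $\omega(D)<R$ and $D<D^*$. The intervals $(\omega(D)-1,\omega(D))$ of these rates are open, have length one, and cover $(0,R-1]$. There are therefore more than $R-1$ of them. In total there are more than $R$ distinct rates.

(ii) Let $n=n^*>R$. Choose $h\in(0,1)$ with
$$
R-1<(n-1)h<\lambda^*,
$$
and then $0<\nu<\min\{1-h,R-(n-1)h\}$. Put $D_n=D^*$, and for $i<n$ define $\yu_i=\yl_{i+1}\in(0,y^*)$ and $D_i$ by
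$$
\lambda(\yu_i)=ih,\qquad \omega(D_i)=ih+\nu .
$$
The rates increase and \eqref{eq-set} holds. For $i<n$, the interval $[(i-1)h,ih]$ lies in $(\omega(D_i)-1,\omega(D_i))$. Also, $[(n-1)h,\lambda^*)$ lies in $(R-1,R)$. This gives \eqref{eq-window} on each $I_i\cap(0,y^*)$, hence \eqref{eq-corr} and \eqref{eq-C}. Next, $\omega(D_1)<1=\omega(\mu(\si))$, so $D_1<\mu(\si)$. The inequalities at the thresholds are strict, so the ranges can be enlarged slightly to overlap.
\end{proof}

Thus neither unordered rates nor disconnected ranges can reduce the number of rates. By Proposition~\ref{prop-main}, tolerance to all delays requires no additional region.

\subsection{Numerical example}

The digester of \cite{MG} has $\bar\mu=0.74$, $k_S=0.59$, $k_I=16.4$, $k=30$, $\alpha=11$ and $\si=30$, in the units used there. The roots of $Q$ are $-r_1\approx-0.613$ and $-r_2\approx-15.787$, and
$$
W(s)=\log\frac{1+s/r_1}{1+s/r_2}\Big/\log\frac{\si+r_2}{\si+r_1}.
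$$
For $D^*=0.47$ we get $s^*\approx1.173$ and $W(s^*)\approx2.48$. The minimum is therefore three regions, whereas the equidistant design of \cite{MG} uses four. The law in Table~\ref{tab} satisfies \eqref{eq-set} and the inequalities of Corollary~\ref{cor-hal}, so it stabilizes the digester for every delay function. At the maximizer of $\phi$, $s^*\approx2.30$, we find $W(s^*)\approx3.5$. Exactly four regions are needed for maximal productivity.

\begin{table}[h]
\centering
\caption{A law with the smallest number of regions.}\label{tab}
\begin{tabular}{ccccc}
$i$ & $I_i$ & $D_i$ & $y_b(D_i)$ & $y_a(D_i)$\\ \hline
1 & $[0,\,2.7]$ & 0.25 & $<0$ & 2.72\\
2 & $[2.5,\,4.2]$ & 0.40 & 2.46 & 4.29\\
3 & $[3.8,\,\infty)$ & 0.47 & 3.75 & 4.97\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For increasing rates and a set-point that belongs to the last region only, global stabilization is decided by a sign condition on the curve of steady states. The criterion is the same for all kinetics satisfying (H), and it is unaffected by sampling and delays. For Haldane kinetics it yields the exact number of rates that a memoryless law needs. This lower bound does not concern controllers with a clock or an internal state. We have treated mortality and biomass retention only as small perturbations, and delayed mixtures only under (M2). Exact criteria for these cases remain to be found.

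\section{Appendix}
\subsection*{Proof of Lemma \ref{lem-margin}}

For small $\eta$ and $\varepsilon\le\eta/2$, the tube $\T$ is compact and avoids the origin. As $\eta\to0$, the set $\T\cap\{x\le\eta\}$ shrinks to $(\si,0)$, where $y=0<\yl_2$ and $\mu=m(\si)$. The set $\T\cap\{|x-x^*|\le\eta\}$ shrinks to $\xi^*\in\tilde Y_n$. By continuity, (a) holds for all small $\eta$, and so does (d) if $\gamma$ is small. Fix such an $\eta$.

Suppose that (b) fails for $\varepsilon=\delta=\gamma=1/j$, for arbitrarily large $j$. Along a subsequence, there are a fixed index $i$ and points $\xi_j$ and $\xi_j'\in Y_i$ of the corresponding tubes such that
$$
\eta\le x_j'\le x^*-\eta,\quad |x_j-x_j'|\le\tfrac1j,\quad \mu(\xi_j)<D_i+\tfrac1j .
$$
After a further extraction, both sequences converge to the same point $\ell(s)\in Y_i$, with $s^*<s<\si$ and $m(s)\le D_i$. This contradicts \eqref{eq-C}.

If (c) fails for arbitrarily large $j$, we obtain in the same way a point $\ell(s)\in Y_i$ with $0\le s<s^*$ and $m(s)\ge D_i$. Since $m(0)=0$, we have $s>0$, and \eqref{eq-C} is again contradicted. So (a)--(d) hold with $\varepsilon=\delta=\gamma=1/j$ for large $j$. \qed

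\subsection*{Proof of Lemma \ref{lem-W}}

The derivative $W'$ is a constant multiple of $1/Q$. The numbers $p=s_c(y)$ and $q=s_d(y)$ are the simple roots of the quadratic polynomial
$$
P(s)=\frac{\alpha\bar\mu}{k}\,s(\si-s)-yQ(s).
$$
Differentiating with respect to $y$ gives $P'(p)\,dp/dy=Q(p)$ and $P'(q)\,dq/dy=Q(q)$. A quadratic has opposite slopes at its two roots, so
$$
\frac1{Q(p)}\frac{dp}{dy}+\frac1{Q(q)}\frac{dq}{dy}=0 .
$$
Thus $W(p)+W(q)$ is constant. As $y\to0$ we have $p\to0$ and $q\to\si$, so the constant is $W(\si)$.

The same argument, applied to $\bar\mu s-DQ(s)$, shows that $W(s_a(D))+W(s_b(D))$ is constant. As $D\to0$ we have $s_a\to0$ and $s_b\to\infty$, so this constant is $W(\infty)=W(\si)+1$. \qed

\end{document}
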